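# Stock-Outs Identify the Market Share: Demand Estimation from Sales Transaction Data under Unknown Traffic

Claude

*Autonomous unpublished manuscript*

A retailer who sees purchases but not visits cannot directly tell lost sales from low traffic. The standard multinomial logit (MNL) estimators for time-varying arrivals therefore take the market share as an input. We show that stock-outs can replace this input. We assume that customers choose independently from a fixed choice model, and that the number of customers in a replenishment cycle does not react to the purchases made in it. That number may have any distribution with unbounded support and may be correlated with the stock. If every product starts with a finite stock of at least two units, the order of purchases identifies any choice model with positive probabilities, on all assortments, up to one scale factor. It identifies the MNL model completely, market share included.

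Under MNL, we also characterize the finite-capacity, sales-driven booking policies that determine the market share up to finitely many values. We show that end-of-cycle totals can replace the order of purchases if some product never runs out, and that they can fail otherwise. For a single scarce product, we give a closed-form estimator with a finite-sample guarantee under adaptive traffic. With stock $c$, $T$ cycles, and independent Poisson rates dispersed over a range $R\ge\sqrt c$, it attains the minimax rate $\min\{1,(R/(T\sqrt c))^{1/2}\}$ for the MNL market share.

*Key words:* demand uncensoring; lost sales; identifiability; incidental parameters; minimax estimation; revenue management

## 1. Introduction

Stocking and assortment decisions depend on what customers do when a product is missing. Some buy a substitute and others leave. The second group is absent from the sales records, so a drop in sales after a stock-out has two explanations: customers left, or fewer of them came.

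The literature mostly separates these explanations in one of two ways. The first restricts the arrivals, usually to a Poisson process with a constant rate (Talluri and van Ryzin 2004, Newman et al. 2014). The second lets the rate vary freely and asks the firm for its market share (Vulcano et al. 2012, Abdallah and Vulcano 2016). Both have a cost. Traffic varies, and firms stock more when they expect more of it. And under MNL, the market share is the very parameter that governs how many customers leave, so supplying it amounts to assuming the lost-sales rate.

This paper shows that neither is needed when availability responds to sales. The moment at which a product runs out depends on what earlier customers happened to choose. Those choices are independent of the traffic, so they act as a randomized experiment on availability.

A small case shows the effect. Stock two units each of products 1 and 2. Let $P(w)$ be the probability that a cycle's purchases begin with the sequence $w$, and let $q_2$ be the share of product 2 while both are available. Then, for every choice model and every traffic distribution that allows three or more customers,

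$$\frac{\text{purchase probability without product 1}}{\text{purchase probability with both products}}=\frac{q_2P(112)-P(2112)}{P(211)-P(2112)}.\tag{1}$$

The right side involves neither an arrival rate nor a time stamp. Under MNL, the left side and $q_2$ determine the market share.

Our first set of results concerns identification. They assume fixed preferences and traffic that does not react to purchases within a cycle.

- For unbounded traffic and stocks of at least two units, a connectivity condition describes what the order of purchases reveals about a general choice model (Theorem 1). A second one describes when the MNL model is fully identified (Corollary 1).
- For MNL under a sales-driven booking policy with finite capacity, a combinatorial condition decides between finitely many possible market shares and a continuum (Theorem 2). Proposition 1 treats unknown controls that always keep some product on offer.
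- When only end-of-cycle totals are recorded, identification survives if some product never runs out. If all can run out, it fails for generic MNL weights (Theorem 3).

Our second set concerns estimation when one product is scarce. We construct a closed-form estimator whose error is controlled by the cycles that end close to the stock-out (Theorem 4). Under MNL with dispersed Poisson rates, it is minimax optimal jointly in the sample size, the stock level and the dispersion (Theorem 5).

## 2. Literature Review

Abdallah and Vulcano (2016) study MNL choice with a separate Poisson rate for each period of constant availability, following Vulcano et al. (2012). Their profile likelihood is invariant to rescaling the preference weights. Once a market share fixes the scale, they show that the maximizer is unique exactly when a purchase graph is strongly connected. Letham et al. (2016) likewise describe the MNL no-purchase parameter as unidentifiable when the arrival function is unknown. We recover that parameter.

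Talluri (2009) allows an arbitrary market-size distribution, but assumes that customers arrive uniformly over the horizon. Li et al. (2025) propose a two-step moment estimator that needs no market share and is designed for controls that react to earlier sales. They treat this reaction as a source of bias, whereas here it is the source of identification. Xiong et al. (2026) calibrate an external predictor of no-purchases, and Bugni et al. (2026) study partial identification without outside shares.

Estimation from end-of-cycle totals goes back to Anupindi et al. (1998); see also Musalem et al. (2010) and Conlon and Mortimer (2013). Shao and Kleywegt (2020) suggest that stock-outs may identify the arrival rate. Wang et al. (2026, Theorem 6) prove this for MNL with a Poisson rate common to all cycles, which is the closest earlier result. Theorem 3(i) removes both the Poisson and the MNL assumptions when one product never runs out. Theorem 3(ii) shows that some restriction on arrivals is necessary otherwise. We know of no earlier identification result that leaves both the volume and the timing of arrivals unrestricted.

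Several of our ideas have precedents in statistics. Robins and Tsiatis (1991) use randomization to identify a change of time scale. Eckles et al. (2020) treat noise near a threshold as a source of randomization. Moment conditions that hold for every value of a fixed effect are the subject of Bonhomme (2012) and Honoré and Weidner (2020). Our non-identification proofs perturb the mixing distribution, as in Chamberlain (2010).

## 3. Model description

### 3.1. Basics

The products are $\mathcal N=\{1,\dots,n\}$. A customer offered a nonempty assortment $S$ buys $i\in S$ with probability $p_i(S)>0$. Write

$$\pi(S)=\sum_{i\in S}p_i(S)<1,\qquad q_i(S)=p_i(S)/\pi(S),\qquad \pi(\emptyset)=0.$$

We call any such $p$ a *choice model*. The MNL model is $p_i(S)=v_i/(1+v(S))$, where $v(S)=\sum_{i\in S}v_i$. Its market share is $s=\pi(\mathcal N)$.

A *cycle* is the time between two replenishments. It starts with an observed stock vector $\boldsymbol c\in\{0,2,3,\dots,\infty\}^n$, where $c_i=\infty$ denotes a product that never runs out. Then an unobserved number $N<\infty$ of customers arrive, and each is offered the products still in stock. The firm records the *log*, which is the ordered list of the $m$ products sold.

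Our basic assumption is the following.

> Given $\boldsymbol c$, $N$ and all earlier choices, each customer chooses according to $p$.

The *traffic law*, meaning the law of $N$ given $\boldsymbol c$, is unknown. It is *unbounded* if $\mathbb P(N>r\mid\boldsymbol c)>0$ for all $r$ and all $\boldsymbol c$ in use. It is *mixed Poisson* if $N$ is Poisson with a possibly random mean $\lambda>0$. Nonhomogeneous Poisson arrivals are a special case, even if the rate function is random and known to the firm when it sets the stock.

In Section 4, cycles are independent and identically distributed. A choice model is *equivalent* to the true one if, with some traffic law, it produces the same distribution of the data. A quantity is *identified* if it is the same for all equivalent models. Statements about MNL compare MNL models.

### 3.2. Distribution of the log

Fix $\boldsymbol c$. Under assortment $S$, the number of customers up to and including the next buyer is geometric on $\{1,2,\dots\}$ with success probability $\pi(S)$. Independently of this wait, the product bought has distribution $q(S)$. For a list of assortments, define

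$$U(S_1,\dots,S_k)=\mathbb P(\tau_1+\dots+\tau_k\le N),$$

where the $\tau_l$ are such geometric waits for the $S_l$, independent of each other and of $N$.

A feasible purchase sequence $w=i_1\cdots i_k$ determines the assortments $S_1,\dots,S_k$ from which its purchases are made. The probability that the log begins with $w$ is

$$P(w)=U(S_1,\dots,S_k)\prod_{l=1}^kq_{i_l}(S_l).\tag{2}$$

With unbounded traffic these probabilities are positive. Varying the last purchase in (2) reveals $q(S_k)$. Hence the shares $q$ of every reachable assortment, and the values of $U$ along every feasible sequence, are identified.

The function $U$ does not depend on the order of its arguments. It also satisfies a linear relation whose coefficients do not involve the traffic.

**Lemma 1 (Exchange identity).** *For every traffic law, every list $\mathcal B$ of nonempty assortments and all nonempty $S,S'$,*

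$$U(\mathcal B,S')-U(\mathcal B,S,S')=\frac{\pi(S')}{\pi(S)}\,\big[U(\mathcal B,S)-U(\mathcal B,S,S')\big].\tag{3}$$

*If the traffic is unbounded, the bracket is positive.*

All proofs are in the Appendix.

## 4. Statistical properties of the demand model

### 4.1. Identifiability

Let $\mathcal C$ be the support of the stock vector. The assortments reachable from $\boldsymbol c$ are

$$\mathcal S(\boldsymbol c)=\big\{S\ne\emptyset:\ \{i:c_i=\infty\}\subseteq S\subseteq\{i:c_i>0\}\big\}.$$

Let $G$ be the graph on $\bigcup_{\boldsymbol c\in\mathcal C}\mathcal S(\boldsymbol c)$ in which two assortments are adjacent if they lie in a common $\mathcal S(\boldsymbol c)$.

**Theorem 1.** *Let $p$ be any choice model, and let the traffic be unbounded.*

*(i) If $p'$ is equivalent to $p$, then $p'_i(S)/p_i(S)$ does not depend on $i\in S$ and is constant on each connected component of $G$.*

*(ii) If the traffic is mixed Poisson, every choice model $p'$ with this property is equivalent to $p$.*

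In particular, a single stock vector with $2\le c_i<\infty$ for all $i$ identifies $p$ on all $2^n-1$ assortments, up to one factor. That factor cannot be removed for a general model, because one can always add customers who never buy. It cancels from lost-sales and recapture rates, and it does not affect the ranking of assortments by expected revenue.

Under MNL the factor is determined too. Let $G_0$ be the graph on $\{0\}\cup\mathcal N$ with the following edges:

- Join products $i$ and $j$ if some $\boldsymbol c\in\mathcal C$ stocks both.
- Join $i$ to $0$ if some $\boldsymbol c\in\mathcal C$ has $0<c_i<\infty$ and stocks another product.

**Corollary 1.** *Under MNL with unbounded traffic, the weights $\boldsymbol v$ and the market share are identified if $G_0$ is connected. If $G_0$ is not connected and the traffic is mixed Poisson, $\boldsymbol v$ is not identified.*

Thus a possible stock-out links a product to the no-purchase option, just as joint availability links two products.

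We add three remarks. First, the proof expresses each ratio of choice probabilities within a component as a smooth function of finitely many observable probabilities. Substituting frequencies gives $\sqrt T$-consistent, asymptotically normal estimators from $T$ cycles.

Second, by (2), logs with the same sales in each period of constant availability are equally likely. The period-level data of Abdallah and Vulcano (2016) therefore suffice, once they are grouped into cycles and the initial stocks are recorded.

Third, there is no conflict with their invariance result. They treat the periods as given and assign a free rate to each. When a stock-out ends a period, this lets the traffic change at precisely that random moment. Our basic assumption excludes such a reaction.

### 4.2. Booking controls

In revenue management, a control policy sets availability. Consider first a *sales-driven policy*, in which the assortment is a fixed function of the purchases made so far. Assume that it starts with $\mathcal N$ and offers nothing after at most $\kappa<\infty$ sales. Formula (2) still holds. Under MNL it identifies the ratios $v_i/v_j$, so only the scale of $\boldsymbol v$ is in question.

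The *profile* of a maximal feasible purchase sequence is $(v(S_1),v(S_2),\dots)$, with one entry per purchase. We say that the policy *reconverges* if there are two profiles $\omega,\omega'$ and a position $d$ in both such that

$$\omega_l=\omega'_l\ \ (l<d),\qquad\omega_d\ne\omega'_d,\qquad\{\omega_l:l\ge d\}\cap\{\omega'_l:l\ge d\}\ne\emptyset.$$

In words, two histories separate and afterwards each meets the same total weight. This property depends only on the identified ratios.

**Theorem 2.** *Consider MNL choice under such a policy.*

*(i) If the policy reconverges and the traffic is unbounded, fewer than $\kappa$ market shares are consistent with the data. The share is unique if the common weight occurs at position $d$ or $d+1$ in each of the two profiles.*

*(ii) If the policy does not reconverge and the traffic is mixed Poisson with a positive mixing density on $(0,\infty)$, then $\beta\boldsymbol v$ is equivalent to $\boldsymbol v$ for all $\beta$ near $1$.*

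For example, take two fare classes and a booking limit $b$ with $1\le b\le\kappa-2$. Closing the discount class after $b$ *discount* bookings identifies the market share. Closing it after $b$ bookings *of either class* does not.

Actual controls also respond to time, forecasts and managerial judgment. So now let each customer's assortment be any nonempty set determined by $N$, earlier choices and exogenous variables. Given all of these, the customer chooses according to $p$. The rule is unknown, and the log records the pairs $(S_l,i_l)$.

Fix an initial segment $h=(S_1,i_1,\dots,i_{k-1},S_k)$ of the log that has positive probability, and fix $i,j\in S_k$. Write $\Delta X=\mathbb E[X\mid h,i_k=i]-\mathbb E[X\mid h,i_k=j]$.

**Proposition 1.** *If $\mathbb EN<\infty$, then $\Delta\sum_{l=k+1}^m1/\pi(S_l)=0$. Under MNL, put $W=\sum_{l=k+1}^m v(\mathcal N)/v(S_l)$. If $\Delta m\ne0$, then*

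$$s=\frac{\Delta W}{\Delta W-\Delta m}.$$

The variable $W$ involves only ratios of weights. Once these are known, the market share is identified whenever some customer's choice changes the expected number of later sales.

### 4.3. End-of-cycle totals

Return to the inventory model, and suppose that only the vector $\boldsymbol z$ of total sales per cycle is recorded. Neither the order of purchases nor the stock-out times are seen.

**Theorem 3.** *Suppose all cycles start from one vector $\boldsymbol c$ with every $c_i\ge2$, and only $\boldsymbol z$ is observed.*

*(i) If some $c_j=\infty$ and the traffic is unbounded, every choice model is identified on $\mathcal S(\boldsymbol c)$ up to one scale factor. If in addition some $c_i<\infty$, the MNL model is fully identified.*

*(ii) Suppose all $c_i<\infty$, choice is MNL with the $2^n$ sums $v(S)$ distinct, and the traffic is mixed Poisson with a positive mixing density on $(0,\infty)$. Then $\beta\boldsymbol v$ is equivalent to $\boldsymbol v$ for all $\beta$ near $1$.*

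## 5. Computing Estimates

Formulas such as (1) use a few purchase sequences, and these become rare when the stock is large. We now aggregate the exchange identity over many sequences to obtain an estimator that works at every stock level.

### 5.1. A closed-form estimator

In this section only product 1 can run out. Every cycle $t=1,\dots,T$ starts with all products available, and $c_t$ denotes its stock of product 1. Put

$$q=q_1(\mathcal N),\qquad\rho=\pi(\mathcal N\setminus\{1\})/\pi(\mathcal N).$$

So $1-\rho$ is the fraction of category sales lost while product 1 is missing. Under MNL,

$$\rho=\frac{1-q}{1-sq},\qquad s=\frac{\rho-1+q}{\rho q}.\tag{4}$$

For a known $\varepsilon\in(0,1/2)$ and a known integer $c$, assume

$$\varepsilon\le q\le1-\varepsilon,\qquad\varepsilon\le\rho\le1,\qquad\varepsilon c\le c_t\le c.\tag{5}$$

The choice model is otherwise arbitrary. Cycles need not be independent or identically distributed: $(c_t,N_t)$ may be any function of earlier cycles and of exogenous randomness.

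With unlimited traffic, the number $K$ of purchases needed to exhaust product 1 would be negative binomial. Its probability mass function and tail are

$$g(k)=\binom{k-1}{c_t-1}q^{c_t}(1-q)^{k-c_t}\quad(k\ge c_t),\qquad\bar g(k)=\mathbb P(K>k).$$

Let $L=\lceil\sqrt c\,\rceil$. Let $\psi(x)=x^2(2-x)^2$ on $[0,2]$ and $\psi=0$ elsewhere. Define the window

$$\gamma(k)=\frac1L\,\psi\Big(\frac{k-c_t/q}{L}\Big).$$

In cycle $t$, let $k_t$ count the purchases made while product 1 was available, let $y_t$ count the later ones, and put $m_t=k_t+y_t$. Define $A_t(q)$ and $B_t(q)$ by

$$
(A_t,B_t)=\begin{cases}\left(\dfrac{L\,\gamma(k_t+1)}{\bar g(k_t)},\ 0\right)&\text{if product 1 did not run out},\\[3mm]\left(\dfrac{(L-y_t)_+\,[\gamma(k_t)-\gamma(k_t+1)]}{g(k_t)},\ \dfrac{\gamma(k_t)\,\mathbf 1\{y_t<L\}}{g(k_t)}\right)&\text{if it did.}\end{cases}
$$

**Lemma 2.** *At the true parameters, $\mathbb E[A_t(q)-\rho B_t(q)\mid c_t,N_t,\text{ earlier cycles}]=0$.*

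The identity holds for each value of $N_t$, so the traffic causes no incidental-parameter bias. Table 1 gives the resulting estimator. A ratio with a zero denominator may be set to any value before projection.

**Table 1. The estimator.**

| Step | Computation |
|---|---|
| 1 | Let $\hat q$ be the total sales of product 1 divided by $\sum_tk_t$, projected onto $[\varepsilon,1-\varepsilon]$. |
| 2 | Let $\hat\rho=\sum_tA_t(\hat q)\big/\sum_tB_t(\hat q)$, projected onto $[\varepsilon,1]$. |
| 3 | Under MNL, let $\hat s=(\hat\rho-1+\hat q)/(\hat\rho\hat q)$, projected onto $[0,1]$. |

### 5.2. Accuracy and optimality

Call cycle $t$ *near* if $|m_t-c_t/q|\le4L$. Call it a *close call* if product 1 ran out, $L/2\le k_t-c_t/q\le3L/2$, and $y_t<L$. Let $V_T$ and $D_T$ count the near cycles and the close calls. Every close call is near.

**Theorem 4.** *Under (5), there is a constant $C$, depending only on $\varepsilon$, such that for all integers $1\le D\le V$ and all $x\ge1$,*

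$$\mathbb P\Big(V_T\le V,\ \ D_T\ge D,\ \ |\hat\rho-\rho|+|\hat q-q|>Cx\frac{\sqrt V}{D}\Big)\le\frac C{x^2}.$$

*Under MNL the same bound holds for $|\hat s-s|$.*

When the two counts are comparable, the error is of order $D_T^{-1/2}$. The next result shows that this order cannot be improved.

Consider MNL choice with $\varepsilon\le q\le1-\varepsilon$ and $c_t=c$. Let the cycles be independent, with $N_t$ Poisson with random mean $\lambda_t$. Suppose that the primary demand rate $s\lambda_t$ has an unknown density $f$ satisfying, for some $R\ge\sqrt c$,

$$f\le\frac2R\ \text{ on }(0,\infty),\qquad f\ge\frac1{10R}\ \text{ on }[c/q,\ c/q+\sqrt c\,].\tag{6}$$

Thus $R$ measures the dispersion of demand across cycles. Put $J=T\sqrt c/R$.

**Theorem 5.** *In this setting the minimax rate for $s$ is $\min\{1,J^{-1/2}\}$. Precisely:*

*(i) For each $\alpha>0$ there is $C'=C'(\alpha,\varepsilon)$ such that $\mathbb P(|\hat s-s|>C'J^{-1/2})\le\alpha$ for all such models.*

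*(ii) There is $\eta=\eta(\varepsilon)>0$ such that, for any estimator $\tilde s$ based on the logs, even one that knows $q(\mathcal N)$, some $s$ and some $f$ satisfying (6) give*

$$\mathbb P\big(|\tilde s-s|\ge\eta\min\{1,J^{-1/2}\}\big)\ge1/4.$$

If demand varies in proportion to the stock, so that $R$ is of order $c$, the optimal error is of order $\min\{1,c^{1/4}/\sqrt T\}$. Higher volume then makes estimation harder, because fewer stock-outs are decided by chance.

## 6. Numerical Example

Take $\boldsymbol v=(1,1)$ and $\boldsymbol c=(2,2)$, so that $q=1/2$, $\rho=3/4$ and $s=2/3$. Table 2 lists exact probabilities from (2) under four traffic laws. The probabilities change with the traffic, but (1) and (4) return the true parameters each time.

**Table 2. Recovery of the market share.**

| Traffic | $P(112)$ | $P(211)$ | $P(2112)$ | Right side of (1) | $s$ from (4) |
|---|---|---|---|---|---|
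| $N=3$ | $1/18$ | $1/27$ | $0$ | $3/4$ | $2/3$ |
| $N=4$ | $13/108$ | $2/27$ | $1/54$ | $3/4$ | $2/3$ |
| $N=5$ | $37/216$ | $8/81$ | $5/108$ | $3/4$ | $2/3$ |
| $\mathbb P(N\ge r)=(4/5)^r$ | $32/363$ | $64/1331$ | $128/3993$ | $3/4$ | $2/3$ |

## 7. Conclusions

When products can run out, a firm's own transactions can identify its lost sales and its MNL market share without a model of arrivals. For one scarce product, a closed-form estimator extracts this information at the optimal rate.

The results require stable preferences, accurate stock records, and traffic that does not react to the purchases within a cycle. Preference shocks that are correlated with traffic would invalidate the argument. We have not determined the optimal dependence on the stock levels when several products are scarce, or the optimal rates from end-of-cycle totals.

# Appendix

## A1. Proofs of the Identification Results

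**Proof of Lemma 1.** Let $\tau,\tau'$ be the waits for $S,S'$, and put $a=\pi(S)$ and $b=\pi(S')$. For every integer $r$, with empty sums equal to zero,

$$\mathbb P(\tau'\le r<\tau+\tau')=b\sum_{l=1}^r(1-b)^{l-1}(1-a)^{r-l},$$

$$\mathbb P(\tau\le r<\tau+\tau')=a\sum_{l=1}^r(1-a)^{l-1}(1-b)^{r-l}.$$

The two sums agree under the substitution $l\mapsto r+1-l$. Take $r$ to be $N$ minus the total wait for $\mathcal B$, and average. This gives (3).

The bracket in (3) is at least the probability that the total wait for $(\mathcal B,S)$ equals $N$. That wait takes every sufficiently large integer value with positive probability. So the bracket is positive when $N$ is unbounded. □

**Proof of Theorem 1.** (i) Condition on $\boldsymbol c\in\mathcal C$. By (2), $q(S)$ is identified for all $S\in\mathcal S(\boldsymbol c)$.

Suppose that $S$ and $S'=S\setminus\{i\}$ both lie in $\mathcal S(\boldsymbol c)$, where $i\in S$. Put $k=c_i<\infty$ and choose $j\in S'$. Let $w$ be a sequence that buys out all stocked products outside $S$ and buys nothing else. Let $\mathcal B$ consist of the assortments along $w$, followed by $k$ copies of $S$.

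Since $c_j\ge2$, one purchase of $j$ does not change the assortment. Therefore $wi^kj$, $wji^k$ and $wji^kj$ are feasible. Their assortment lists are $(\mathcal B,S')$, $(\mathcal B,S)$ and $(\mathcal B,S,S')$, respectively. By (2) and Lemma 1,

$$\frac{\pi(S')}{\pi(S)}=\frac{q_j(S)P(wi^kj)-P(wji^kj)}{q_j(S')P(wji^k)-P(wji^kj)},$$

and the denominator is positive. The right side depends only on the distribution of the data, so the same formula holds for any equivalent model. Equation (1) is a special case.

Every member of $\mathcal S(\boldsymbol c)$ is reached from the initial assortment by such deletions. So $\pi'(S)/\pi(S)$ is constant on each $\mathcal S(\boldsymbol c)$, and hence on each component of $G$. Since $p_i(S)=q_i(S)\pi(S)$, part (i) follows.

(ii) On each $\mathcal S(\boldsymbol c)$ we have $p'=\alpha_{\boldsymbol c}\,p$ for some $\alpha_{\boldsymbol c}>0$. Given $\lambda$, sales evolve for one unit of time as a Markov chain with rates $\lambda p_i(S)$. Replacing $\lambda$ by $\lambda/\alpha_{\boldsymbol c}$ and $p$ by $p'$ leaves these rates unchanged. □

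**Proof of Corollary 1.** Let $\boldsymbol v'$ be equivalent to $\boldsymbol v$. The shares $q$ identify $v_i/v_j$ for adjacent products. So on each component of $G_0$ with node $0$ removed, $\boldsymbol v'=\beta\boldsymbol v$ for some $\beta>0$.

If $G_0$ is connected, each such component contains a product $i$ adjacent to $0$. Let $S$ be the initial assortment of a stock vector that produces this edge, and take $j\in S\setminus\{i\}$. Theorem 1 identifies

$$\frac{p_j(S)}{p_j(S\setminus\{i\})}=1-\frac{v_i}{1+v(S)}.\tag{A1}$$

Since $\beta v_i/(1+\beta v(S))$ is strictly increasing in $\beta$, we get $\beta=1$.

Otherwise, multiply the weights in a component that does not contain $0$ by any positive $\beta\ne1$. A stock vector that stocks one of these products stocks no product outside the component. It also has only one reachable assortment. Each affected assortment is therefore an isolated vertex of $G$, and its choice probabilities change by a common factor. Theorem 1(ii) applies. □

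The remaining non-identification results use the following lemma.

**Lemma A1.** *Let $F(\lambda;\beta)\in[0,1]^d$ be continuous on $(0,\infty)^2$, with $a^\top F\equiv1$ for a fixed vector $a$. Suppose the coordinates of $F(\cdot\,;1)$ are linearly independent. For every positive density $f$ on $(0,\infty)$ and all $\beta$ near $1$, there is a density $f_\beta$ with*

$$\int F(\lambda;\beta)f_\beta(\lambda)\,d\lambda=\int F(\lambda;1)f(\lambda)\,d\lambda.$$

*Proof.* Put $b_\beta=\int F(\cdot\,;\beta)f$ and $\Sigma_\beta=\int F(\cdot\,;\beta)F(\cdot\,;\beta)^\top f$. Both are continuous in $\beta$, and $\Sigma_1$ is positive definite. For $\beta$ near $1$, set

$$f_\beta(\lambda)=f(\lambda)\big[1+F(\lambda;\beta)^\top\Sigma_\beta^{-1}(b_1-b_\beta)\big].$$

Then $\int F(\cdot\,;\beta)f_\beta=b_1$. Multiplying by $a^\top$ gives $\int f_\beta=1$. Since $F$ is bounded and $b_\beta\to b_1$, the function $f_\beta$ is positive for $\beta$ near $1$. □

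**Proof of Theorem 2.** Under MNL, $\pi(S)=v(S)/(1+v(S))$. So we may regard $U$ as a function of a list of total weights.

(i) Let $\mathcal B$ be the common part of the two profiles before position $d$. Let $\omega^*=\omega_{d+r}=\omega'_{d+r'}$ be the common weight. Along the first profile, put

$$U_l=U(\mathcal B,\omega_d,\dots,\omega_{d+l-1}),\qquad X_l=U(\mathcal B,\omega_d,\dots,\omega_{d+l-1},\omega^*).$$

The values $U_1,\dots,U_{r+1}$ are identified, $X_r=U_{r+1}$, and $X_0=U(\mathcal B,\omega^*)$.

Put $x=1/(1+\omega^*)$ and $b_l=1-\omega^*/\omega_{d+l-1}$. The $b_l$ are identified. The purchase probability at weight $\omega^*$, divided by that at weight $\omega_{d+l-1}$, equals $1-xb_l$. So Lemma 1 gives $X_{l-1}-X_l=(1-xb_l)(U_l-X_l)$ for $1\le l\le r$. Equivalently,

$$U_l-X_{l-1}=xb_l\big[(U_l-U_{l+1})+(U_{l+1}-X_l)\big].$$

Iterating, and using $U_{r+1}-X_r=0$, we obtain

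$$U(\mathcal B,\omega^*)=U(\mathcal B,\omega_d)-\sum_{l=1}^rx^l\,b_1\cdots b_l\,(U_l-U_{l+1}).$$

The second profile gives another expression for the same left side. Subtracting yields a polynomial equation for $x$, with identified coefficients and degree at most $\max(r,r')<\kappa$.

Its constant term is $U(\mathcal B,\omega_d)-U(\mathcal B,\omega'_d)$. This is nonzero, because with unbounded traffic $U(\mathcal B,\cdot)$ is strictly increasing in the added weight. Every equivalent model $\beta\boldsymbol v$ supplies a root $1/(1+\beta\omega^*)$, and different $\beta$ supply different roots. Both claims follow.

(ii) For each prefix $\mathcal B$ of a profile, including the empty prefix, let $F_{\mathcal B}(\lambda;\beta)$ be the value of $U$ along that prefix under weights $\beta\boldsymbol v$ and Poisson$(\lambda)$ traffic. By (2), it suffices to match the mixtures of these finitely many functions. Since $F_\emptyset=1$, Lemma A1 applies once we prove linear independence at $\beta=1$.

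The function $F_{\mathcal B}(\cdot\,;1)$ is the distribution function of a sum of independent exponentials with rates $\pi_l=\omega_l/(1+\omega_l)$. Its Laplace transform is

$$\theta^{-1}\prod_l\frac{\pi_l}{\theta+\pi_l}.$$

Suppose a nontrivial linear combination vanishes. Take a longest prefix $\mathcal B$ with a nonzero coefficient. It is nonempty. Let its last entry $\omega^*$ occur $j$ times in it, so that its transform has a pole of order $j$ at $-\omega^*/(1+\omega^*)$.

To cancel this pole, another prefix $\mathcal B'$ with a nonzero coefficient must contain $\omega^*$ at least $j$ times. It cannot extend $\mathcal B$, by maximality. It cannot be a proper prefix of $\mathcal B$, by counting. So the two first differ at some position $d$ in both. Their common part contains $\omega^*$ at most $j-1$ times, so each contains $\omega^*$ at or after position $d$. This is reconvergence, a contradiction. □

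**Proof of Proposition 1.** Let $H=\sum_{l=k+1}^m1/\pi(S_l)$. Let $E_r$ be the event that $r\le N$, that the log before customer $r$ consists of the first $k-1$ pairs of $h$, and that customer $r$ is offered $S_k$. This event is determined before customer $r$ chooses.

A later customer who is offered $S$ adds $1/\pi(S)$ to $H$ with probability $\pi(S)$. So each of the $N-r$ later customers adds $1$ in conditional expectation. Therefore

$$\mathbb E[H;\,h,i_k=i]=p_i(S_k)\sum_r\mathbb E[(N-r)\mathbf 1_{E_r}],\qquad\mathbb P(h,i_k=i)=p_i(S_k)\sum_r\mathbb P(E_r).$$

Both are finite, and their ratio does not depend on $i$. Hence $\Delta H=0$.

Under MNL, $H=m-k+\frac{1-s}sW$. Thus $\Delta W=-s\,\Delta m/(1-s)$ and $\Delta W-\Delta m=-\Delta m/(1-s)\ne0$. Dividing gives the formula. □

**Proof of Theorem 3.** (i) Let $\boldsymbol e_i$ be the $i$th unit vector. Since every $c_i\ge2$, the probability $\mathbb P(\boldsymbol z=\boldsymbol e_i)$ is proportional to $q_i(\mathcal N)$, so these shares are identified. Since $c_j=\infty$,

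$$\mathbb P(\boldsymbol z=r\boldsymbol e_j)=q_j(\mathcal N)^r\,\mathbb P\big(\mathrm{Bin}(N,\pi(\mathcal N))=r\big),\qquad r\ge0.$$

So the law of $\mathrm{Bin}(N,\pi(\mathcal N))$ is identified.

Let $(p,N)$ and $(p',N')$ give the same law of $\boldsymbol z$. By the last display both traffic laws are unbounded, so by symmetry we may assume $\alpha=\pi'(\mathcal N)/\pi(\mathcal N)\le1$. The generating functions of $N$ and $\mathrm{Bin}(N',\alpha)$ agree on an interval, so these variables have the same law. Hence $(p,N)$ and $(\alpha p,N')$ generate the same data. After replacing $p$ by $\alpha p$, the two models have the same traffic and agree on $\mathcal N$.

We show by downward induction that they agree on each $S\in\mathcal S(\boldsymbol c)$. Suppose $S\ne\mathcal N$ and the models agree on all strict supersets of $S$. Let $\boldsymbol z^S$ equal $\boldsymbol c$ outside $S$ and $0$ on $S$. A sequence $w$ with totals $\boldsymbol z^S$ makes all its purchases from strict supersets of $S$. Writing $\tau_w$ for its total wait,

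$$\mathbb P(\boldsymbol z=\boldsymbol z^S)=\sum_w\Big(\prod_lq_{i_l}(S_l)\Big)\,\mathbb E\big[(1-\pi(S))^{N-\tau_w};\ \tau_w\le N\big].$$

Everything on the right except $\pi(S)$ is common to the two models. The expression is strictly decreasing in $\pi(S)$, because the traffic is unbounded. So $\pi(S)=\pi'(S)$.

Next consider $\mathbb P(\boldsymbol z=\boldsymbol z^S+\boldsymbol e_i)$ for $i\in S$. The final assortment is still $S$, as $c_i\ge2$. Logs in which $i$ is not the last purchase have the same probability under both models. The other logs contribute $q_i(S)$ times a positive quantity that is common to both models. So $q_i(S)=q'_i(S)$, which completes the induction. The MNL claim follows from (A1).

(ii) Classify $\boldsymbol z$ by $S=\{i:z_i<c_i\}$ and $u=\sum_{i\in S}z_i$. Within a class, relabeling the purchases of products in $S$ does not change the assortments along a log. By (2), the conditional law of $\boldsymbol z$ given $(S,u)$ is therefore proportional to $\prod_{i\in S}v_i^{z_i}/z_i!$. It depends neither on the traffic nor on the scale of $\boldsymbol v$.

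It remains to match the law of $(S,u)$. Let $F_{S,u}(\lambda;\beta)$ be the probability of this class under Poisson$(\lambda)$ traffic and weights $\beta\boldsymbol v$. These functions sum to $1$. By Lemma A1, it suffices to show that they are linearly independent at $\beta=1$.

The probability that the log is exactly $i_1\cdots i_m$, with final assortment $S_{m+1}=S$, has Laplace transform in $\lambda$ equal to

$$\prod_{l=1}^mp_{i_l}(S_l)\Big/\prod_{l=1}^{m+1}\big(\theta+\pi(S_l)\big).$$

So the transform of $F_{S,u}$ has poles only at the points $-\pi(S'')$ with $S''\supseteq S$. Its pole at $-\pi(S)$ has order exactly $u+1$. Indeed, this is the largest possible order, and it arises from the logs in which all $u$ purchases in $S$ come last. Their leading coefficients are positive, since $\pi(S'')>\pi(S)$ for $S''\supsetneq S$.

In a nontrivial vanishing combination, choose $S$ minimal under inclusion among the classes with a nonzero coefficient, and then choose $u$ maximal. The values of $\pi$ are distinct, so no other term has a pole of order $u+1$ or more at $-\pi(S)$. This is a contradiction. □

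## A2. Proofs of the Estimation Results

Below, $C$ denotes a positive constant that depends only on $\varepsilon$ and may change from line to line.

**Proof of Lemma 2.** Condition as in the statement. Write $U(k,y)$ for $U$ evaluated at $k$ copies of $\mathcal N$ and $y$ copies of $\mathcal N\setminus\{1\}$.

- The cycle ends after $k$ purchases without a stock-out with probability $\bar g(k)[U(k,0)-U(k+1,0)]$.
- It has a stock-out and $(k_t,y_t)=(k,y)$ with probability $g(k)[U(k,y)-U(k,y+1)]$.

Put $\Phi(k)=\sum_{y=1}^LU(k,y)$. Then

$$\sum_{y=0}^{L-1}(L-y)[U(k,y)-U(k,y+1)]=LU(k,0)-\Phi(k).$$

The window $\gamma$ has finite support and vanishes for $k\le c_t$. So we may sum over all $k\ge0$:

$$\mathbb EA_t=L\sum_k\gamma(k+1)[U(k,0)-U(k+1,0)]+\sum_k[\gamma(k)-\gamma(k+1)]\,[LU(k,0)-\Phi(k)].$$

Summation by parts cancels the terms in $U(\cdot,0)$ and leaves

$$\mathbb EA_t=\sum_{k\ge1}\gamma(k)[\Phi(k-1)-\Phi(k)].$$

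Lemma 1 gives $U(k-1,y)-U(k,y)=\rho[U(k,y-1)-U(k,y)]$ for $k,y\ge1$. Summing over $y=1,\dots,L$ gives $\Phi(k-1)-\Phi(k)=\rho[U(k,0)-U(k,L)]$. Finally, $\mathbb EB_t=\sum_k\gamma(k)[U(k,0)-U(k,L)]$. □

**Lemma A2.** *For all $q'\in[\varepsilon,1-\varepsilon]$:*

*(a) $A_t(q')=B_t(q')=0$ unless $c_t/q'-1<k_t<c_t/q'+2L$ and $y_t<L$.*

*(b) $|A_t(q')|+|B_t(q')|\le C$, and both functions are $CL$-Lipschitz in $q'$.*

*(c) $B_t(q')\ge0$, and $B_t(q)\ge1/C$ in every close call.*

*Proof.* Part (a) follows from the support of $\gamma$.

For the other parts, evaluate $g$, $\bar g$ and $\gamma$ at $q'$. Take an integer $k$ with $c_t/q'-1<k\le c_t/q'+3L$. Then $k\ge c_t$, $L^2/C\le k\le CL^2$, and $|c_t-q'k|\le3L$. Moreover,

$$g(k)=\frac{c_t}k\,\mathbb P(\mathrm{Bin}(k,q')=c_t).$$

Stirling's formula gives $1/(CL)\le g(k)\le C/L$ for all large $c$. The finitely many smaller $c$ are covered by positivity and continuity in $q'$. Summing $L$ consecutive terms gives $\bar g(k)\ge1/C$ for $k\le c_t/q'+2L$.

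The score is $\partial_{q'}\log g(k)=(c_t-q'k)/(q'(1-q'))$, which is at most $CL$ in absolute value on this range. Its second moment under $g$ is $c_t/(q'^2(1-q'))\le CL^2$. By the Cauchy–Schwarz inequality, $|\partial_{q'}\bar g(k)|\le CL$.

The functions $\psi$ and $\psi'$ are bounded and Lipschitz, and $c_t\le L^2$. Hence

$$|\gamma|\le\frac1L,\quad|\partial_{q'}\gamma|\le C,\quad|\gamma(k)-\gamma(k+1)|\le\frac C{L^2},\quad\big|\partial_{q'}[\gamma(k)-\gamma(k+1)]\big|\le\frac CL.$$

The functions $A_t$ and $B_t$ are continuously differentiable in $q'$. The quotient rule and the bounds above give (b). For (c), use $\psi\ge9/16$ on $[1/2,3/2]$ and $g\le C/L$. □

**Proof of Theorem 4.** The errors are bounded, so we may assume that $x\sqrt V/D$ is smaller than any fixed constant depending on $\varepsilon$.

*Step 1: the moment at the true $q$.* Put $\Psi_t=A_t(q)-\rho B_t(q)$. By Lemma A2, $|\Psi_t|\le C$, and $\Psi_t=0$ unless cycle $t$ is near. By Lemma 2, $\sum_t\mathbf 1\{V_{t-1}\le V\}\Psi_t$ is a sum of martingale differences, and its second moment is at most $C(V+1)$. So, outside an event of probability $C/x^2$,

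$$V_T\le V\quad\text{implies}\quad\Big|\sum_t\Psi_t\Big|\le x\sqrt V.\tag{A2}$$

*Step 2: the error in $\hat q$.* List chronologically all purchases made while product 1 was available. Given the past, each is a purchase of product 1 with probability $q$. After extending the list by independent draws, these indicators are i.i.d. Bernoulli$(q)$. Let $Z_r$ be their centered partial sums.

The inequality of Hájek and Rényi (1955) states that, for positive nondecreasing $a_r$,

$$\mathbb P\big(\sup_r|Z_r|/a_r>x\big)\le q(1-q)\,x^{-2}\sum_ra_r^{-2}.$$

Take $a_r=\max(r,cV)/\sqrt{cV}$, for which $\sum_ra_r^{-2}\le2$. Write $\nu=\sum_tk_t$. Outside an event of probability $1/x^2$, whenever $\nu>0$,

$$|\hat q-q|\le\frac x{\sqrt{cV}}\max\Big(1,\frac{cV}\nu\Big).\tag{A3}$$

*Step 3: replacing $q$ by $\hat q$.* Assume $V_T\le V$, $D_T\ge D$, (A2) and (A3). Each close call has $k_t\ge\varepsilon c$, so $\nu\ge\varepsilon cD$. Therefore

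$$|\hat q-q|\le\frac{x\sqrt V}{\varepsilon D\sqrt c}.$$

This proves the bound on $\hat q$. As $x\sqrt V/D$ is small, it also gives $|c_t/q'-c_t/q|\le L$ for every $q'$ between $q$ and $\hat q$.

Let $V'$ count the cycles with $(A_t(q'),B_t(q'))\ne(0,0)$ for some such $q'$. By Lemma A2(a), each of them is near and has $k_t\ge c_t\ge\varepsilon c$. So $V'\le\min\{V,\nu/(\varepsilon c)\}$, and (A3) gives $V'|\hat q-q|\le x\sqrt{V/c}/\varepsilon$. By Lemma A2(b),

$$\sum_t\big(|A_t(\hat q)-A_t(q)|+|B_t(\hat q)-B_t(q)|\big)\le CLV'|\hat q-q|\le Cx\sqrt V.$$

*Step 4: the ratio.* Combining this with (A2) and Lemma A2(c), we get

$$\Big|\sum_t\big[A_t(\hat q)-\rho B_t(\hat q)\big]\Big|\le Cx\sqrt V,\qquad\sum_tB_t(\hat q)\ge\frac DC-Cx\sqrt V\ge\frac D{2C}.$$

Dividing bounds $|\hat\rho-\rho|$, since projection cannot increase the error. The formula for $s$ in (4) is Lipschitz on $[\varepsilon,1]^2$, which gives the last claim. □

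**Proof of Theorem 5.** Measure time in units of expected primary demand. A cycle then ends at a time $\mu$ with density $f$. Purchases occur at rate $1$ before the stock-out and at rate $\rho\in[\varepsilon,1]$ after it.

(i) In a cycle of unlimited length, the expected time spent with exactly $k$ purchases is at most $1/\varepsilon$. So $\mathbb P(m_t=k)\le2/(\varepsilon R)$ for every $k$, and $\mathbb EV_T\le CJ$.

To count close calls, generate the purchases from a unit-rate Poisson process, keeping each point after the stock-out with probability $\rho$. Given $\mu$, the number $M$ of points is Poisson$(\mu)$ and is independent of $K$. The cycle is a close call if

$$K\in c/q+[L/2,\,3L/2]\quad\text{and}\quad K\le M<K+L.$$

The first event has probability at least $1/C$, by the lower bound on $g$ in the proof of Lemma A2. If $\mu\in[c/q,c/q+\sqrt c\,]$, the second has conditional probability at least $1/C$, by Stirling's formula. By (6), $D_T$ is therefore binomial with mean at least $J/C$.

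Suppose $J$ exceeds a suitable constant depending on $(\alpha,\varepsilon)$. The Markov and Chebyshev inequalities give $V_T\le3CJ/\alpha$ and $D_T\ge J/(2C)$ with probability at least $1-2\alpha/3$. Apply Theorem 4 with these two bounds rounded up and with $x$ large enough. For smaller $J$, the claim follows from $|\hat s-s|\le1$.

(ii) We use the two-point method (Tsybakov 2009, Chapter 2). Fix $q(\mathcal N)$, let $0<\delta<\varepsilon/2$, and put $r=1+\delta$. Take

$$s=\frac12,\qquad s'=\frac12+\frac{\delta(1-q/2)}{q(1+\delta)}.$$

Then $s+\delta/3\le s'<1$, and (4) gives $\rho'=r\rho$.

Put $\mu_0=c/q$. For $a,b>0$, let $\phi_{a,b}(\mu)=\mu$ for $\mu\le b$, and $\phi_{a,b}(\mu)=b+a(\mu-b)$ for $\mu>b$. Under $s$, let the cycle length $\mu$ have density

$$f(\mu)\propto e^{-|\mu-\mu_0|/R},\qquad\mu>0.$$

Under $s'$, let the cycle length be $\phi_{1/r,\mu_0}(\mu)$. The normalizing constant of $f$ lies in $[R,2R]$. So both densities are at most $3/(2R)$ everywhere, and at least $e^{-3/2}/(2R)$ on $[\mu_0,\mu_0+\sqrt c\,]$. Both satisfy (6).

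Take a unit-rate Poisson process independent of $\mu$, and mark its points with the unlimited purchase sequence. This marked process has the same law under both models. Let $\Gamma$ be the time of its $c$th mark of product 1. Then $\Gamma$ is gamma distributed, with mean $\mu_0$ and variance $c/q^2$.

Under $s$, the log is the marked process read up to time $\phi_{\rho,\Gamma}(\mu)$. Under $s'$, it is read up to time $\phi_{\rho,\Gamma}(\chi(\mu))$, where

$$\chi=\phi_{r,\Gamma}\circ\phi_{1/r,\mu_0}.$$

Write $d_H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$ for the squared Hellinger distance. By data processing, $d_H^2$ between the two laws of the log is at most $\mathbb E\,I(\Gamma)$, where $I(\Gamma)$ is $d_H^2$ between the laws of $\mu$ and $\chi(\mu)$ for fixed $\Gamma$.

The map $\chi$ is an increasing, piecewise linear bijection of $(0,\infty)$. Put $\xi=|\Gamma-\mu_0|$. Its slope is $r$ or $1/r$ on an interval of length at most $3\xi/2$, and is $1$ elsewhere. Also $|\chi(\mu)-\mu|\le\delta\xi$. Since $f\le1/R$ and $\log f$ is $(1/R)$-Lipschitz, a change of variables gives

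$$I(\Gamma)=\int_0^\infty\Big(\sqrt{f(\chi(\mu))\chi'(\mu)}-\sqrt{f(\mu)}\Big)^2d\mu\le\frac{3\delta^2\xi}R+2\big(e^{\delta\xi/(2R)}-1\big)^2.$$

If $\delta\xi\le R$, the last term is at most $2\delta^2\xi^2/R^2$. Otherwise $I(\Gamma)\le2\le2\delta^2\xi^2/R^2$. Using $\mathbb E\xi^2=c/q^2$ and $R\ge\sqrt c$, we obtain

$$\mathbb E\,I(\Gamma)\le C\delta^2\sqrt c/R.$$

For $T$ independent cycles, the squared Hellinger distance is at most $C\delta^2J$. Choose $\delta=6\eta\min\{1,J^{-1/2}\}$, with $\eta$ so small that $\delta<\varepsilon/2$ and $C\delta^2J\le1/4$. The total variation distance is then at most $1/2$. Any estimator therefore errs by at least $|s'-s|/2\ge\delta/6$ with probability at least $1/4$ under one of the two models. □
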